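# Impact-Based Fair Ranking from a Random Submarket

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender platform can treat item providers fairly by maximizing the Nash social welfare of item impacts. Recent work stores the resulting policy as a mixture of item-indexed dual vectors. That representation grows with the catalog and does not cover new items, and its guarantee for new users is weak. We show that learning and storage are governed by $n/K$, the catalog size divided by the list length. Suppose that each item's scores are at most a constant times their mean and that displayed positions have comparable exposure. Then $O(n\log n/(K\varepsilon^2))$ sampled users suffice to give **every item** a $1-\varepsilon$ fraction of its optimal impact on the whole audience. Preserving only the welfare takes $\widetilde O(n/(K\varepsilon))$ users. The items can be sampled too. A random square submatrix of side $\widetilde O(n/(K\varepsilon^2))$ determines a rule for all unseen users and all unseen items, with the same itemwise guarantee against a benchmark that gives up $\varepsilon K$ positions. For long lists, the policy therefore takes less than one bit per item beyond the base recommender. Lower bounds against arbitrary learners and encodings show that both user counts, and the storage in this regime, are optimal up to logarithmic factors. No rank, smoothness or genericity assumption is needed.

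## 1 Introduction

Rankings determine which providers on a platform receive clicks and sales. Impact-based fair ranking divides these outcomes by maximizing the product of the items' impacts [15]. The optimum couples every user with every item, while a deployed policy must serve users and items that were absent during training. A provider also needs more than an aggregate promise, because a small loss in welfare can hide a large loss for one item.

Earlier work has made fair rankings cheaper to compute [19] and to decompose for a single query [9]. Closest to ours, Uehara et al. [18] represent the coupled policy by $S$ dual vectors in $\mathbb R^n$ and bound its welfare on unseen users. In related allocation problems, Cohen and Panigrahi [1] use one learned parameter per agent, Cummings et al. [2] study the length of a coordinating message, and Kroer et al. [11] solve clustered or low-rank approximations of a market. Learning prices or fair allocations from samples is studied in [7, 12, 16, 20]. For instance, Hsu et al. [7] control the demand for each of $n$ goods when supplies are $\widetilde O(n/\varepsilon^2)$, which here corresponds to about $n^2/(K\varepsilon^2)$ users.

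The results of [18] leave three questions open. The first is how many training users are needed. Their bound certifies a loss of $\varepsilon$ per item only after about $n^3/(K^2\varepsilon^2)$ users, even with a smoothing constant as large as a typical impact. Their experiments instead point to the number of displayed positions per item. The second question is whether a trained policy can extend to new items. The third is whether item-indexed storage is necessary.

This paper answers all three. Under the conditions in the abstract, our contributions are the following.

1. **Every optimal impact from a random submarket.** One small sampled market estimates the optimal impacts of all items, including those outside the sample (Section 3).
2. **Optimal learning for unseen users.** An itemwise guarantee needs $O(\varepsilon^{-2}\log n)$ training positions per item. A welfare guarantee needs $\widetilde O(\varepsilon^{-1})$ (Theorems 4.1 and 4.2).
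3. **Deployment on unseen items.** Training reads only a square submatrix of side $\widetilde O(n/(K\varepsilon^2))$. The trained rule loses $O(\varepsilon+K^{-1/2})$ in log welfare per item even on an entirely fresh catalog (Theorem 4.3 and Corollary 4.4).
4. **Matching lower bounds.** Itemwise accuracy requires $\Omega(n/(K\varepsilon^2))$ users and $\Omega(\min\{n,n/(K\varepsilon^2)\})$ bits. For welfare, the same holds with $\varepsilon$ in place of $\varepsilon^2$ (Theorem 5.1).

Several tools come from earlier work. Our comparison lemma develops the gross-substitutes monotonicity of Eisenberg–Gale markets [8]. Meeting known targets by a potential function is due to Devanur et al. [3], and sampling one row and one column per round follows [5, 10]. The welfare bound is a relative of the analysis of online pacing [4]. The new steps are the two-sided impact estimates, the local serving rule built on them, and the lower bounds.

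## 2 Setup and Policy Representation

This section states the problem and rewrites rankings in a form suited to sampling. Throughout, $\varepsilon,\delta\in(0,1/2]$, and $C,c>0$ denote absolute constants.

### 2.1 Impact-Based Fair Ranking Problem

The *audience* is a distribution $\mu$ on a finite set $\mathcal U$ of users, of any size. There are $n$ items, with relevance $r(u,i)\ge0$ and $\mathbb E_{u\sim\mu}r(u,i)>0$. Exposures satisfy $1=e(1)\ge\dots\ge e(K)>0$, with $K\le n$ and $e(k)=0$ for $k>K$. A policy $X$ gives each user a random ranking, and

$$\mathrm{Imp}_i(X)=\mathbb E\big[r(u,i)\,e(\text{position of }i)\big],\qquad F(X)=\sum_i\log \mathrm{Imp}_i(X).$$

This is the objective of [18] with per-user averages and no smoothing constant. By strict concavity, all maximizers have the same impact vector $I^\star$.

A policy is **itemwise $\varepsilon$-optimal** if $\mathrm{Imp}_i(X)\ge(1-\varepsilon)I_i^\star$ for every $i$. It is **$\varepsilon$-optimal in welfare** if the geometric mean of the ratios $\mathrm{Imp}_i(X)/I_i^\star$ is at least $1-\varepsilon$. As in [18], a *dual mixture* draws a vector $\lambda$ from a weighted list and sorts the items by $\lambda_i r(u,i)$.

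### 2.2 Layered Representation for Serving

Put $w_\ell=e(\ell)-e(\ell+1)$, so that $\sum_\ell w_\ell=1$. The indices with $w_\ell>0$ are called *layers*. An *allocation* is an array $x(u,\ell,i)\in[0,1]$, with

$$\mathrm{Imp}_i(x)=\mathbb E_u\sum_\ell w_\ell\, r(u,i)\,x(u,\ell,i).$$

Allocations with $\sum_i x(u,\ell,i)\le\ell$ are equivalent to ranking policies. Each policy gives such an allocation, and each such allocation can be served, user by user, with at least the same impacts (Appendix A.1).

To model new items, we consider a *pool* of $N\ge n$ items. The catalog contains each of them independently with probability $\nu=n/N$. A fixed catalog is the case $N=n$. For $0\le h<K$, let $I^{(h)}$ be the optimal impact vector of

$$\max_x\ \nu\sum_i\log\mathrm{Imp}_i(x)\quad\text{subject to}\quad \nu\sum_i x(u,\ell,i)\le(\ell-h)_+\quad\forall u,\ell. \tag{2.1}$$

For a fixed catalog, $I^{(0)}=I^\star$. If also $h$ is an integer, $I^{(h)}$ is the optimum when the first $h$ positions are withheld. With equal exposures, this just shortens the list to $K-h$.

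Our bounds use a known number $\rho$ such that

$$r(u,i)\le\rho\, I_i^{(h)}\qquad\forall u,i. \tag{2.2}$$

Informally, no item draws its optimal impact from less than a $1/\rho$ fraction of the audience.

**Proposition 2.1 (Size of $\rho$).** *Condition (2.2) implies $\rho\ge n/K$. If $r(u,i)\le\kappa\,\mathbb E_v r(v,i)$ for all $u,i$, then (2.2) holds with*

$$\rho=\frac{2\kappa n}{\sum_\ell w_\ell(\ell-h)_+}.$$

For $h=0$ the denominator is the total exposure $\sum_k e(k)$. Under the conditions in the abstract, $\rho=\Theta(n/K)$ for all $h\le K/2$.

## 3 Estimation of Optimal Impacts

Small price errors can cause large changes in rankings, so we first estimate what each item should receive. Section 4 then delivers those amounts. Proofs are in Appendix A.

### 3.1 Comparison of Price Systems

A *weighted market* has a user distribution and item weights $\nu_i\ge0$ summing to $n$. Users of probability zero are deleted. Items of weight zero are kept, and will represent unsampled items.

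A *price system* consists of multipliers $\lambda_i>0$, thresholds $p(u,\ell)\in[0,\infty]$ and an allocation $x$ such that

$$x(u,\ell,i)=1\ \text{ if }\lambda_i r(u,i)>p(u,\ell),\qquad x(u,\ell,i)=0\ \text{ if }\lambda_i r(u,i)<p(u,\ell).$$

Its *spendings* are $s_i=\lambda_i\mathrm{Imp}_i(x)$ and its *loads* are $L(u,\ell)=\sum_i\nu_i x(u,\ell,i)$. It is an *equilibrium with shift $h$* if all spendings equal $1$, $L(u,\ell)=(\ell-h)_+$, and $p(u,\ell)=\infty$ exactly when $\ell\le h$. Problem (2.1) has such an equilibrium with $\lambda_i=1/I_i^{(h)}$ (Appendix A.1).

**Lemma 3.1 (Comparison).** *Let $(\lambda,p,x)$ and $(\lambda',p',x')$ be price systems in one weighted market, and let $\theta>0$. Suppose that $L\le L'$ and that $s_i>0$ and $s_i'\le\theta s_i$ for every $i$. Then $\lambda_i'\le\theta\lambda_i$ whenever $\nu_i>0$. If also $L<L'$ wherever $p<\infty$, the conclusion holds for every item.*

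The factor $\theta$ does not grow along chains of competing items. It is therefore enough to prove concentration for two fixed price systems, with no uniform convergence over $n$ multipliers.

### 3.2 The Sampled Market

Draw $T$ independent users from $\mu$, each draw having weight $1/T$. We use two schemes.

- **User sampling.** The catalog is fixed, $h=0$, and every item has weight $1$.
- **Two-sided sampling.** Here $h=\varepsilon K$. We also draw $T$ independent uniform items from the pool, each draw having weight $n/T$. All other items have weight zero.

Compute an equilibrium of the sampled market with shift $2h/3$, and put $\hat I_i=1/\hat\lambda_i$. For an unsampled item this is a one-dimensional computation from its $T$ scores and the sampled thresholds. Set $\gamma=\varepsilon/15$ and

$$T=\Big\lceil\frac{C\rho}{\varepsilon^2}\log\frac{n}{\delta}\Big\rceil\ \text{(user sampling)},\qquad T=\Big\lceil\frac{C\rho}{\varepsilon^2}\log\frac{N\rho}{\varepsilon\delta}\Big\rceil\ \text{(two-sided)}. \tag{3.1}$$

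**Theorem 3.2 (Simultaneous impact estimates).** *Under either scheme, with probability at least $1-\delta/2$,*

$$(1-\gamma)I_i^{(h)}\le\hat I_i\le(1+\gamma)I_i^{(h/3)}\qquad\text{for every item }i.$$

Some shift is unavoidable in such an estimate when items are sampled. Take equal exposures and three equally likely users $a,b,c$. Let $J$ items have relevance $1$ only for $a$, another $J$ only for $b$, one item $z$ for both, and the rest only for $c$. Then $I_z^\star=2/3$ for $J=K-1$, whereas $I_z^\star=\frac23\cdot\frac K{2K+1}<1/3$ for $J=K$. Changing two columns of the relevance matrix can thus halve another item's optimal impact.

## 4 Deployment from Sampled Users and Items

We now deliver the targets $y_i=\hat I_i/(1+\gamma)$ using a second sample. Put $R=2\rho$. Proofs are in Appendix B.

### 4.1 Unseen Users

Start with $\phi_i=1$ for every item. In round $t\in[T]$, let $x_t$ be the allocation that sorts by $\phi_i r(u,i)/y_i$. Draw a fresh user $u_t$ and update

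$$g_{t,i}=\min\Big\{1,\sum_\ell \frac{w_\ell\, r(u_t,i)\,x_t(u_t,\ell,i)}{Ry_i}\Big\},\qquad \phi_i\leftarrow\phi_i\Big(1+\frac\gamma R-\gamma g_{t,i}\Big). \tag{4.1}$$

Return the uniform mixture of the $T$ sorting rules.

**Theorem 4.1 (Itemwise generalization).** *With user sampling, this dual mixture uses $2T=O(\rho\,\varepsilon^{-2}\log(n/\delta))$ users. With probability at least $1-\delta$, it is itemwise $\varepsilon$-optimal on $\mu$.*

**Theorem 4.2 (Fast rate for welfare).** *From $O(\rho\,\varepsilon^{-1}\log^2(\rho/\varepsilon)+\rho\log(2n))$ users one can learn a dual mixture that is $\varepsilon$-optimal in welfare on $\mu$ with probability at least $2/3$.*

When $\rho=\Theta(n/K)$, both guarantees are controlled by $TK/n$, the number of training positions per item. This agrees with the qualitative pattern reported in [18, Appendix E.8].

### 4.2 Unseen Items

Sorting a user's whole row would read every item. Algorithm 1 replaces sorting by user thresholds, which are themselves learned from sampled items.

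**Algorithm 1: Two-sided training**

1. Obtain the targets $y_i$ by two-sided sampling, with $h=\varepsilon K$.
2. Set $\phi_i=1$ for all items and $\psi_{u,\ell}=1$ for all users and layers $\ell>h/3$.
3. For $t=1,\dots,T$:
   - Define $x_t(u,\ell,i)=1$ if $\ell>h/3$ and $\phi_i r(u,i)/(Ry_i)>\psi_{u,\ell}/n$. Otherwise set it to $0$.
   - Draw a fresh user $u_t\sim\mu$ and a fresh uniform item $i_t$.
   - Update $\phi$ by (4.1), and multiply $\psi_{u,\ell}$ by $1+\gamma x_t(u,\ell,i_t)-\gamma(\ell-h/3)/n$.
4. Output $\bar x=T^{-1}\sum_t x_t$.

The weights are defined for all users and items but are evaluated only on demand. To serve user $u$ on a catalog $\mathcal C$, scale down each layer with $\sum_{i\in\mathcal C}\bar x(u,\ell,i)>\ell$ until the sum equals $\ell$. Then convert the allocation to a random ranking.

Let $\tilde x$ be $\bar x$ with every pair $(u,\ell)$ satisfying $\nu\sum_i\bar x(u,\ell,i)>\ell$ set to zero. On a fixed catalog, the served impacts are at least those of $\tilde x$.

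**Theorem 4.3 (A random submarket serves every item).** *Training reads only the scores between the $2T$ sampled users and the $2T$ sampled items. Afterwards, $\bar x(u,\cdot,i)$ is computable for any user and item from $3T+1$ further scores. With probability at least $1-\delta$,*

$$\mathrm{Imp}_i(\tilde x)\ge(1-\varepsilon)\,I_i^{(\varepsilon K)}\qquad\text{for every item }i\text{ in the pool}.$$

The next result compares the trained rule with full reoptimization on a new catalog, with no positions withheld. Write $F_{\mathcal C}$ for the welfare of the items in $\mathcal C$.

**Corollary 4.4 (Fresh catalogs).** *Fix a successful run of Algorithm 1, draw $\mathcal C$ independently, and let $X_{\mathcal C}$ be the served policy. Then*

$$\frac1n\,\mathbb E\Big[\max_XF_{\mathcal C}(X)-F_{\mathcal C}(X_{\mathcal C})\Big]\le2\varepsilon+\frac{\rho K}{n}\Big(\varepsilon+\frac4{\sqrt K}\Big).$$

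*For a fixed catalog, the term $4/\sqrt K$ can be omitted.*

When $N\gg nT$, the catalog contains no training item with high probability.

### 4.3 Deployment Storage

As in [18], the relevance model belongs to the base recommender and is not counted. Given that model, the list of sampled identifiers determines the trained policy. Fixing a successful sample in Theorem 4.1 or 4.2 gives the following bounds.

**Corollary 4.5 (Storage).** *Some itemwise $\varepsilon$-optimal policy is described by $O(\rho\,\varepsilon^{-2}\log(2n)\log(2|\mathcal U|))$ bits. Some policy that is $\varepsilon$-optimal in welfare is described by $\widetilde O(\rho/\varepsilon)$ bits.*

Here $\widetilde O$ hides logarithms of $n$, $|\mathcal U|$, $\rho$ and $1/\varepsilon$. For $\rho=\Theta(n/K)$, these descriptions have $o(n)$ bits once $K$ exceeds $\varepsilon^{-2}$, respectively $\varepsilon^{-1}$, by a polylogarithmic factor.

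## 5 Lower Bounds

The next theorem places no restriction on the form of the policy or on computation. The learner and the decoder know the entire relevance matrix, and only the audience is unknown.

**Theorem 5.1 (Optimality).** *Let $K\ge8$ be a power of two, let $n\ge CK$ be a multiple of $4K$, let $\varepsilon\le c$, and let all displayed positions have exposure $1$. Put $\sigma=\varepsilon$ for itemwise optimality and $\sigma=\sqrt\varepsilon$ for optimality in welfare. For each statement below there are a $\{1,2\}$-valued relevance matrix with $|\mathcal U|\le n$ and a family of audiences, all satisfying (2.2) with $h=0$ and $\rho=n/K$, for which it holds.*

1. *Any learner that returns an $\varepsilon$-optimal policy with probability at least $1/2$ for every audience needs at least $cn/(K\sigma^2)$ users.*
2. *Any encoding that provides an $\varepsilon$-optimal policy for every audience needs at least $c\min\{n,n/(K\sigma^2)\}$ bits.*

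Thus storage of order $n$ is necessary when $K\le\sigma^{-2}$. Above this threshold, the worst-case storage for $\rho=\Theta(n/K)$ is $\widetilde\Theta(n/(K\sigma^2))$.

In the construction, users' likes follow a Hadamard pattern. An efficient policy must correlate with that pattern, so its exposure matrix has many large singular values. It can then balance the items for only an exponentially small fraction of audiences. Appendix C gives the proof.

## 6 Conclusion

A random submarket of side about $n/K$, up to accuracy and logarithmic factors, determines a fair-ranking policy for the whole platform. The policy protects each item, extends to unseen users and items, and has a nearly shortest possible description when lists are long.

**Limitations.** With sampled items, the itemwise benchmark withholds $\varepsilon K$ positions. The local rule is also slower than sorting, since forming one user's allocation directly takes $O(nTK)$ operations. The storage bounds measure description length, and a server may want a larger cache. The lower bounds use equal exposures, and logarithmic gaps remain. We do not show that the $K^{-1/2}$ term is necessary, and we report no experiments.

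## References

[1] I. R. Cohen and D. Panigrahi. A general framework for learning-augmented online allocation. *ICALP*, 2023.

[2] R. Cummings, K. Ligett, J. Radhakrishnan, A. Roth, and Z. S. Wu. Coordination complexity: Small information coordinating large populations. *ITCS*, 2016.

[3] N. R. Devanur, K. Jain, B. Sivan, and C. A. Wilkens. Near optimal online algorithms and fast approximation algorithms for resource allocation problems. *Journal of the ACM*, 66(1), 2019.

[4] Y. Gao, A. Peysakhovich, and C. Kroer. Online market equilibrium with application to fair division. *NeurIPS*, 2021.

[5] M. D. Grigoriadis and L. G. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*, 18(2), 1995.

[6] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.

[7] J. Hsu, J. Morgenstern, R. Rogers, A. Roth, and R. Vohra. Do prices coordinate markets? *STOC*, 2016.

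[8] K. Jain and V. V. Vazirani. Eisenberg–Gale markets: Algorithms and game-theoretic properties. *Games and Economic Behavior*, 70(1), 2010.

[9] T. Kletti, J.-M. Renders, and P. Loiseau. Introducing the Expohedron for efficient Pareto-optimal fairness-utility amortizations in repeated rankings. *WSDM*, 2022.

[10] C. Koufogiannakis and N. E. Young. A nearly linear-time PTAS for explicit fractional packing and covering linear programs. *Algorithmica*, 70(4), 2014.

[11] C. Kroer, A. Peysakhovich, E. Sodomka, and N. E. Stier-Moses. Computing large market equilibria using abstractions. arXiv:1901.06230, 2019.

[12] L. Liao, Y. Gao, and C. Kroer. Statistical inference for Fisher market equilibrium. *ICLR*, 2023.

[13] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4), 2009.

[14] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, 18, 2013.

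[15] Y. Saito and T. Joachims. Fair ranking as fair division: Impact-based individual fairness in ranking. *KDD*, 2022.

[16] Y. Teng and Y. Wang. Learning anonymous pricing for online resource allocation. arXiv:2606.26651, 2026.

[17] T. Tröbst and V. V. Vazirani. Cardinal-utility matching markets: The quest for envy-freeness, Pareto-optimality, and efficient computability. *EC*, 2024.

[18] Y. Uehara, N. Nishimura, N. Sukegawa, and Y. Takano. Compact representations of impact-based fair-ranking policies. *NeurIPS*, 2026.

[19] N. Usunier, V. Do, and E. Dohmatob. Fast online ranking with fairness of exposure. *FAccT*, 2022.

[20] Z. Yang, R. Kumar, and C. Kroer. Online generalized-mean welfare maximization: Achieving near-optimal regret from samples. arXiv:2602.10469, 2026.

## A Proofs for Impact Estimation

### A.1 Layers, equilibria, and the size of $\rho$

**Layers.** Given a policy, let $x(u,\ell,i)$ be the probability that $i$ is among the first $\ell$ items for $u$. This allocation has the same impacts.

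Conversely, take an allocation on $n'$ items with layer sums at most $\ell$. Increase entries until the sums equal $\min\{\ell,n'\}$. Any $k$ coordinates of $\sum_\ell w_\ell x(u,\ell,\cdot)$ then sum to at most

$$\sum_\ell w_\ell\min\{k,\ell\}=e(1)+\dots+e(k),$$

with equality for $k=n'$. This exposure vector is therefore majorized by $(e(1),\dots,e(n'))$. By the Hardy–Littlewood–Pólya and Birkhoff theorems, it is the expected exposure of a random ranking.

**Equilibria.** Suppose that every item in a weighted market has positive mean relevance. Maximize $\sum_{\nu_i>0}\nu_i\log\mathrm{Imp}_i(x)$ subject to $L(u,\ell)\le(\ell-h)_+$, and put $\lambda_i=1/\mathrm{Imp}_i(x)$. First-order optimality gives

$$\sum_i\nu_i\lambda_i\,\mathrm{Imp}_i(x')\le n\qquad\text{for every feasible }x', \tag{A.1}$$

with equality at $x$. Hence $x$ solves a fractional knapsack problem for each $(u,\ell)$. Fill any unused capacity with items of zero relevance. The knapsack thresholds then give a price system with the required loads, where we take $p=\infty$ for layers of capacity zero.

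Now fix these thresholds and consider an item of weight zero. Its spending is nondecreasing in $\lambda_i$ and tends to $0$ as $\lambda_i\to0$. It tends to infinity as $\lambda_i\to\infty$, because layer $K$ has finite thresholds. Fractional choices at ties fill every jump, so spending $1$ is attainable.

*Proof of Proposition 2.1.* Let $x$ be the equilibrium allocation of (2.1). The average exposure of a pool item is at most $K/n$. Some item therefore has $I_i^{(h)}\le(K/n)\max_u r(u,i)$, which gives $\rho\ge n/K$.

For the second claim we use the exchange argument behind approximate envy-freeness [17]. Swap the allocations of items $i$ and $j$. By (A.1),

$$\mathbb E_u\sum_\ell w_\ell\, r(u,i)\,x(u,\ell,j)\le2I_i^{(h)}.$$

The average of $x(u,\ell,j)$ over $j$ is $(\ell-h)_+/n$. Averaging the inequality gives

$$\frac{\mathbb E_ur(u,i)}n\sum_\ell w_\ell(\ell-h)_+\le2I_i^{(h)}.\qquad\square$$

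### A.2 Comparison

*Proof of Lemma 3.1.* Let $\tau$ be the largest ratio $\lambda_i'/\lambda_i$ among items of positive weight. Let $A$ be the set of positive-weight items attaining it. We claim that, for each $(u,\ell)$,

$$\sum_{i\in A}\nu_i\lambda_i'r(u,i)\,(x_i'-x_i)\ge0, \tag{A.2}$$

where the arguments $(u,\ell)$ are suppressed.

If $p'=\infty$, both loads vanish. If $p'<\tau p$, then for $i\in A$ the condition $x_i>0$ implies $\lambda_i'r\ge\tau p>p'$, and so $x_i'=1$. The claim holds in both cases.

Otherwise $\tau p\le p'<\infty$. Since $(\lambda_i'r-p')(x_i'-x_i)\ge0$, the left side of (A.2) is at least $p'\sum_{i\in A}\nu_i(x_i'-x_i)$. This settles the case $p'=0$. If $p'>0$, take a positive-weight item $i\notin A$ with $x_i'>0$. Then

$$\tau\lambda_ir>\lambda_i'r\ge p'\ge\tau p,$$

so $x_i=1$. Thus $x'\le x$ on positive-weight items outside $A$. Together with $L'\ge L$, this gives $\sum_{i\in A}\nu_i(x_i'-x_i)\ge0$ and proves (A.2).

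Averaging (A.2) over users and layers yields $\sum_{i\in A}\nu_i(s_i'-\tau s_i)\ge0$. Hence $\tau\le\theta$.

Now assume the strict inequality on loads. If $p'>\theta p$ at some $(u,\ell)$, every positive-weight item with $x_i'>0$ has $\lambda_ir>p$ and hence $x_i=1$. This gives $L'\le L$ with $p<\infty$, a contradiction. Therefore $p'\le\theta p$ everywhere.

Finally, suppose that some item has $\lambda_i'>\theta\lambda_i$. Wherever $x_ir>0$, we have $\lambda_i'r>\theta p\ge p'$, so $x_i'=1$. Thus $\mathrm{Imp}_i(x')\ge\mathrm{Imp}_i(x)>0$ and $s_i'>\theta s_i$, a contradiction. $\square$

### A.3 Sampling

*Proof of Theorem 3.2.* Let $\mathsf A$ and $\mathsf B$ be the population equilibria with shifts $h$ and $h/3$. Lemma 3.1 with $\theta=1$ gives $I^{(h)}\le I^{(h/3)}$, so (2.2) holds for both. Their restrictions to the sampled market are still price systems.

Each sampled spending of $\mathsf A$ or $\mathsf B$ is an average of $T$ independent variables in $[0,\rho]$ with mean $1$. By Chernoff's bound, all these spendings lie in $[1-\gamma,1+\gamma]$ except with probability $4N\exp(-\gamma^2T/(3\rho))$. On this event every item has positive sampled relevance, so the sampled equilibrium exists.

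Under user sampling, all weights are positive and all three systems have the same loads. Applying Lemma 3.1 in both directions proves the claim.

Under two-sided sampling, condition on the users. Each sampled load of $\mathsf A$ or $\mathsf B$ is an average of $T$ independent variables in $[0,n]$. Its mean is the population load, which is at most $K$. By Bernstein's inequality, all these loads differ from their means by less than $h/3$, except with probability

$$4TK\exp\big(-\varepsilon^2TK/(27n)\big).$$

Since $\rho\ge n/K$, the two failure probabilities sum to at most $\delta/2$ under (3.1).

On the good event, $L^{\mathsf A}<\ell-2h/3=\hat L$ for $\ell>h$, and $L^{\mathsf A}=0$ otherwise. Lemma 3.1 gives $\hat\lambda\le\lambda^{\mathsf A}/(1-\gamma)$ for all items. Similarly, $\hat L<L^{\mathsf B}$ for $\ell>2h/3$, and $\hat L=0$ otherwise. The lemma gives $\lambda^{\mathsf B}\le(1+\gamma)\hat\lambda$. Taking reciprocals completes the proof. $\square$

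## B Proofs for Deployment

### B.1 Itemwise guarantees

The following lemma converts a bound on a multiplicative weight into a bound on population averages.

**Lemma B.1.** *Let $a_t,b_t\in[0,1]$ be adapted random variables, with conditional means $\bar a_t,\bar b_t$ given the past. For $0<\gamma\le1/2$, put*

$$W=\prod_{t\le T}\big(1+\gamma(a_t-b_t)\big),\qquad Z=\sum_{t\le T}\big[(1-2\gamma)\bar a_t-(1+2\gamma)\bar b_t\big].$$

*Then $\mathbb E e^{\gamma Z/2}\le(1+\mathbb EW)/2$.*

*Proof.* We have $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/2$, and $(a_t-b_t)^2\le a_t+b_t$. The conditional mean of the reciprocal of the $t$-th factor is therefore at most

$$\exp\big(-\gamma[(1-2\gamma)\bar a_t-(1+2\gamma)\bar b_t]\big).$$

Iterating gives $\mathbb E[e^{\gamma Z}/W]\le1$. Now use $2e^{\gamma Z/2}\le W+e^{\gamma Z}/W$. $\square$

*Proof of Theorem 4.3.* **Locality.** The update of $\phi_i$ uses only $y_i$, $r(u_t,i)$ and the current weights of $u_t$. The update of $\psi_{u,\ell}$ uses only $r(u,i_t)$, $y_{i_t}$ and the current weight of $i_t$. The histories of all sampled users and items are thus determined by the sampled submatrix. Any other item's target and history need its $2T$ scores with the sampled users. Any other user's history needs $T$ scores. One more score, $r(u,i)$, determines $\bar x(u,\cdot,i)$.

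**Potential.** Condition on a first sample satisfying Theorem 3.2. Then

$$(1-2\gamma)I^{(h)}\le y\le I^{(h/3)},\qquad r(u,i)\le Ry_i,$$

so the minimum in (4.1) has no effect. Below, sums over layers are restricted to $\ell>h/3$. Write $c_\ell=\ell-h/3$ and $L_x(u,\ell)=\nu\sum_ix(u,\ell,i)$, and define

$$\Phi=\nu\sum_i\phi_i+\mathbb E_u\sum_\ell w_\ell\psi_{u,\ell}.$$

If a round uses the allocation $x$, the conditional expected change of $\Phi$ is

$$\frac{\gamma\nu}R\sum_i\phi_i\Big(1-\frac{\mathrm{Imp}_i(x)}{y_i}\Big)+\frac\gamma n\,\mathbb E_u\sum_\ell w_\ell\psi_{u,\ell}\big(L_x(u,\ell)-c_\ell\big). \tag{B.1}$$

This expression is nonpositive at the equilibrium allocation with shift $h/3$. It is affine in $x$, and the coefficient of $x(u,\ell,i)$ is

$$\gamma\nu\mu(u)w_\ell\Big(\frac{\psi_{u,\ell}}n-\frac{\phi_ir(u,i)}{Ry_i}\Big).$$

Hence $x_t$ minimizes (B.1) over all arrays with entries in $[0,1]$ on these layers. So $\Phi$ is a supermartingale, with initial value at most $2n$.

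**Population constraints.** Apply Lemma B.1 to each $\phi_i$ and each $\psi_{u,\ell}$. The corresponding values of $Z$ are

$$Z_i=\frac TR\Big[1-2\gamma-(1+2\gamma)\frac{\mathrm{Imp}_i(\bar x)}{y_i}\Big],\qquad Z_{u,\ell}=\frac Tn\big[(1-2\gamma)L_{\bar x}(u,\ell)-(1+2\gamma)c_\ell\big].$$

Summing the bounds and using Markov's inequality, with probability at least $1-\delta/2$ we have

$$\nu\sum_ie^{\gamma Z_i/2}+\mathbb E_u\sum_\ell w_\ell e^{\gamma Z_{u,\ell}/2}\le\frac{4n}\delta. \tag{B.2}$$

If $\mathrm{Imp}_i(\bar x)<(1-5\gamma)y_i$, then $Z_i\ge\gamma T/R$. If $L_{\bar x}(u,\ell)>\ell$, then

$$Z_{u,\ell}\ge\frac Tn\Big(\frac h3-4\gamma K\Big)=\frac{\gamma TK}n\ge\frac{\gamma T}R.$$

By (3.1), $\exp(\gamma^2T/(2R))\ge4NR/(\gamma\delta)$. Inequality (B.2) therefore excludes every violation of the first kind. It also shows that the overloaded pairs $(u,\ell)$ have total mass at most $\gamma/R$ under the weights $\mu(u)w_\ell$. Removing them costs item $i$ at most $\gamma y_i$. Thus

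$$\mathrm{Imp}_i(\tilde x)\ge(1-6\gamma)y_i\ge(1-8\gamma)I_i^{(h)}\ge(1-\varepsilon)I_i^{(h)}.\qquad\square$$

*Proof of Theorem 4.1.* On the event of Theorem 3.2, $(1-2\gamma)I^\star\le y\le I^\star$ and $r(u,i)\le Ry_i$. Sorting maximizes $\sum_i\phi_i\mathrm{Imp}_i(x)/y_i$ over ranking policies, so this sum is at least $\sum_i\phi_i$ at $x_t$. Hence $\sum_i\phi_i$ is a supermartingale.

Lemma B.1 gives $\mathbb E\sum_ie^{\gamma Z_i/2}\le n$, with $Z_i$ as above. The probability that some item receives less than $(1-5\gamma)y_i$ is therefore at most $n\exp(-\gamma^2T/(2R))\le\delta/2$. $\square$

### B.2 Fast rate for welfare

We use the following bound from the proof of [6, Theorem 1]. For $\alpha$-strongly convex losses, projected online gradient descent with steps $1/(\alpha t)$ has regret at most $\sum_t\|\nabla_t\|^2/(2\alpha t)$, where $\nabla_t$ is the gradient at the $t$-th iterate. The auxiliary sequence below follows an idea in [13].

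*Proof of Theorem 4.2.* Run Theorem 4.1 with accuracy $1/2$ and $\delta=1/6$, and condition on its success. This gives a mixture $X^0$ and targets $y$. Divide each item's relevance by $y_i$. Then $I_i^\star\in[1,2]$, $r\le2\rho$ and $\mathrm{Imp}_i(X^0)\ge1/2$. Write $F^\star=\sum_i\log I_i^\star$.

We run $T'$ further rounds with iterates $\lambda_t,\lambda_t'\in[1/4,2]^n$. Sort a fresh user's items according to $\lambda_t$. Let $Y_t$ be that user's vector of contributions to the impacts, and let $\bar Y_t$ be its conditional mean. Update $\lambda_t$ and $\lambda_t'$ by online gradient descent on the respective losses

$$A_t(\lambda)=\langle Y_t,\lambda\rangle-\sum_i\log\lambda_i-\tfrac1{16}\|\lambda-\lambda_t\|^2,$$

$$B_t(\lambda)=\langle\bar Y_t-Y_t,\lambda\rangle+\tfrac1{16}\|\lambda-\lambda_t\|^2.$$

Both are $1/8$-strongly convex on the box. By (A.1), $\sum_i\bar Y_{t,i}\le2n$, so $\mathbb E\|Y_t\|^2\le4n\rho$. Each expected regret is thus $O(n\rho\log(2T'))$.

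We have $\mathbb EB_t(\lambda_t')\ge0$. Sorting gives $\langle\bar Y_t,\lambda_t\rangle\ge\langle I^\star,\lambda_t\rangle$, and hence $\mathbb EA_t(\lambda_t)\ge F^\star+n$.

Let $z$ be the average of the $\bar Y_t$. It is the impact vector of the uniform mixture of the rules $\lambda_t$. Define

$$f(a)=\min_{1/4\le\lambda\le2}(\lambda a-1-\log\lambda),\qquad \Gamma=F^\star-\sum_if(z_i).$$

Since $\min_\lambda\sum_t(A_t+B_t)(\lambda)=T'(n+\sum_if(z_i))$, the two regret bounds give

$$\mathbb E\Gamma\le Cn\rho\log(2T')/T'.$$

It remains to replace $f$ by the logarithm. Put

$$d_i=\log I_i^\star+z_i/I_i^\star-1-f(z_i).$$

Then $d_i\ge0$ by the definition of $f$, and $\sum_id_i\le\Gamma$ by (A.1). There are three cases.

- If $z_i\in[1/2,4]$, then $f(z_i)=\log z_i$.
- If $z_i>4$, then $f(z_i)-\log z_i\le(z_i-4)/4\le d_i$.
- If $z_i<1/2$, then $f(z_i)<0$ and $d_i\ge\log(2I_i^\star)-1+1/(2I_i^\star)\ge1/6$.

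Mix in $X^0$ with weight $\varepsilon/4$. Item $i$ then receives at least $\max\{(1-\varepsilon/4)z_i,\varepsilon/8\}$. The three cases show that the resulting mixture $X$ satisfies

$$F^\star-F(X)\le\big(1+6\log(8/\varepsilon)\big)\Gamma+n\varepsilon/2.$$

With conditional probability at least $5/6$, $\Gamma\le6\,\mathbb E\Gamma$. For $T'=\lceil C\rho\varepsilon^{-1}\log^2(\rho/\varepsilon)\rceil$, the loss is then at most $n\varepsilon$. Finally, $e^{-\varepsilon}\ge1-\varepsilon$. $\square$

### B.3 Fresh catalogs

*Proof of Corollary 4.4.* Put $F^{(h)}=\nu\sum_i\log I_i^{(h)}$.

We first bound the optimum. Let $x^{\mathcal C}$ be an optimal allocation on $\mathcal C$, and set $x(u,\ell,i)=\mathbb E[x^{\mathcal C}(u,\ell,i)\mid i\in\mathcal C]$. Then $L_x(u,\ell)\le\ell$. Removing at most $h$ units of load from each layer makes $x$ feasible for (2.1). By (2.2) and (A.1),

$$\nu\sum_i\mathrm{Imp}_i(x)/I_i^{(h)}\le n+\rho h.$$

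The inequality $\log a\le\log b+a/b-1$ now gives $\mathbb E\max_XF_{\mathcal C}(X)\le F^{(h)}+\rho h$.

Next we bound the served policy. Theorem 4.3 gives

$$\mathbb E\sum_{i\in\mathcal C}\log\mathrm{Imp}_i(\tilde x)\ge F^{(h)}-2\varepsilon n,\qquad r(u,i)\le2\rho\,\mathrm{Imp}_i(\tilde x).$$

For a fixed catalog, this finishes the proof.

In general, put $S=\sum_{i\in\mathcal C}\tilde x(u,\ell,i)$. Its mean and variance are both at most $\ell$. The served allocation is at least $\tilde x/\max\{1,S/\ell\}$. Apply Jensen's inequality to each item, weighting the pairs $(u,\ell)$ by their shares of $\mathrm{Imp}_i(\tilde x)$. Summing over $i\in\mathcal C$, the further loss in welfare is at most

$$2\rho\,\mathbb E_u\sum_\ell w_\ell\,S\log\max\{1,S/\ell\}.$$

We have $S\log\max\{1,S/\ell\}\le(S-\ell)_++(S-\ell)_+^2/\ell$, whose expectation is at most $\sqrt\ell+1\le2\sqrt K$. The expected further loss is therefore at most $4\rho\sqrt K$. $\square$

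## C Proof of the Lower Bounds

We use the following case of [14, Corollary 2.4]. There is an absolute constant $c_0>0$ such that, for a uniform sign vector $\xi$, an orthogonal projection $P$ of rank $k$ and any vector $b$,

$$\Pr\big[\|P\xi-b\|<\sqrt k/2\big]\le2e^{-c_0k}. \tag{C.1}$$

### C.1 Construction

Let $D$ be a power of two with $16\le D\le2K$, and let $H$ be a $D\times D$ Hadamard matrix. Put $G=n/(4K)$ and $Q=GD$.

There are $2Q$ users $(g,t,s)\in[G]\times[D]\times\{\pm1\}$. The items form $2Q$ classes $(g,j,s')$ with the same index ranges, each containing $2K/D$ items. A user *likes* a class if their groups $g$ agree and $ss'H_{tj}=1$. Relevance is $2$ on liked classes and $1$ elsewhere. For $0<\beta\le1/2$ and $\xi\in\{\pm1\}^Q$, define

$$\mu_\xi(g,t,s)=\frac{1+\beta s\,\xi_{g,t}}{2Q}.$$

**Lemma C.1.** *For every $\xi$ and every item, $I_i^\star=2K/n$.*

*Proof.* Total impact is at most $2K$. It therefore suffices to show only liked items, with each item reaching a quarter of its group's audience.

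Fix a group and measure flow in units of classes. Each user supplies $D/2$ units, at most one to each liked class. For a set of $2Dz$ classes, let $Dz_u$ be the number liked by $u$. By the max-flow min-cut theorem, the required allocation exists if every such set satisfies

$$\mathbb E\min\{1,2z_u\}\ge z,$$

where the expectation is over the group's audience.

For the users $(t,\pm1)$ we have $z_u=z\pm d_t$, where $d=Hv/(2D)$ for some $v\in\{0,\pm1\}^D$. Hence $\|d\|^2\le1/4$, and the average of $|d_t|$ is at most $1/(2\sqrt D)\le1/8$.

If $z\le1/4$, then all $z_u\le1/2$ and the expectation is at least $2(1-\beta)z\ge z$. If $z\ge3/4$, then all $z_u\ge1/2$ and the expectation is $1$. Otherwise it is at least $\min\{1,2z\}-1/4\ge z$. $\square$

### C.2 One policy fits few audiences

**Lemma C.2.** *There are absolute constants $c_1,c_2>0$ with the following property. If $\varepsilon\le1/32$ and $\sigma\sqrt D\le c_1\beta$, every fixed policy is $\varepsilon$-optimal for at most a fraction $2e^{-c_2Q}$ of the audiences $\mu_\xi$.*

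*Proof.* Assume that the policy succeeds for at least one $\xi$. Let $x_{u,a}$ be the average probability that an item of class $a$ is shown to $u$. Then $\sum_ax_{u,a}=D/2$. The normalized exposures

$$q_a=\frac nK\,\mathbb E_{u\sim\mu_\xi}x_{u,a}$$

have average $1$ over the classes. They satisfy

$$q=q^0+\frac{2\beta}DM\xi,\qquad M_{a,(g,t)}=x_{(g,t,+),a}-x_{(g,t,-),a},$$

where $q^0$ does not depend on $\xi$. Also $\|M\|_F^2\le QD$.

**Success forces balance.** The average of $\mathrm{Imp}_i/I_i^\star$ over class $a$ is at most $q_a$. Itemwise success gives $q_a\ge1-\varepsilon$, so the average of $|q_a-1|$ is at most $2\varepsilon$. Success in welfare makes the average of $-\log q_a$ at most $2\varepsilon$, and Pinsker's inequality then gives the bound $2\sqrt\varepsilon$. In both cases the bound is $2\sigma$.

Fix a constant $\tau\le1/8$, to be chosen below. On success there is a set $E$ of at most $2\tau Q$ classes such that

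$$|q_a-1|\le2\sigma/\tau\qquad\text{for all }a\notin E. \tag{C.2}$$

**Success forces many large singular values.** Under either criterion, total impact is at least $2K(1-\varepsilon)$. Unliked items thus take at most a fraction $2\varepsilon$ of exposure under $\mu_\xi$, and at most $4\varepsilon$ under the uniform audience.

Define $S_{a,(g,t)}=s'H_{tj}$ for $a=(g,j,s')$, with zero entries between different groups. Then $S^\top S=2D\,\mathrm{Id}$ and

$$\langle M,S\rangle\ge QD(1-8\varepsilon).$$

Fix any set $E$ of at most $2\tau Q$ classes, and let $M_E$ be $M$ with those rows set to zero. Each row contributes at most $D$ to the inner product, so $\langle M_E,S\rangle\ge QD/2$. The singular values of $M_E$ therefore sum to at least $Q\sqrt D/3$.

Singular values below $\sqrt D/6$ contribute at most $Q\sqrt D/6$. Since $\|M_E\|_F^2\le QD$, the Cauchy–Schwarz inequality shows that at least $Q/36$ singular values are $\sqrt D/6$ or larger. Let $P$ project onto their right singular vectors.

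**Balance is unlikely.** Condition (C.2) implies

$$\|M_E\xi-b\|\le\frac{D\sigma\sqrt{2Q}}{\beta\tau}$$

for a vector $b$ that does not depend on $\xi$. Hence, for another such vector $b'$,

$$\|P\xi-b'\|\le\frac{6\sigma\sqrt{2DQ}}{\beta\tau}<\frac{\sqrt Q}{12},$$

where the last step holds with $c_1=\tau/110$. By (C.1), this has probability at most $2e^{-c_0Q/36}$.

There are at most $(e/\tau)^{2\tau Q}$ sets $E$. Choose $\tau$ so that $2\tau\log(e/\tau)\le c_0/72$. A union bound proves the lemma with $c_2=c_0/72$. $\square$

### C.3 Users and bits

*Proof of Theorem 5.1.* By Lemma C.1, all audiences satisfy (2.2) with $\rho=n/K$. Also $|\mathcal U|=2Q\le n$.

For part 1, take $D=16$ and $\beta=4\sigma/c_1$, which is at most $1/2$ for small $\varepsilon$. Draw $\xi$ uniformly and give the learner $m$ users from $\mu_\xi$. Compare this with the experiment in which the users are uniform and independent of $\xi$.

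The relative entropy of the first experiment with respect to the second is at most $m\beta^2$. In the second, Lemma C.2 bounds the success probability by $2e^{-c_2Q}$. If the first succeeds with probability at least $1/2$, the data-processing inequality gives

$$m\beta^2\ge\tfrac12(c_2Q-\log2)-\log2.$$

Since $Q=4n/K$ and $n/K$ is sufficiently large, $m\ge cn/(K\sigma^2)$.

For part 2, take $\beta=1/2$. Let $D$ be the largest power of two not exceeding $\min\{2K,(c_1/(2\sigma))^2\}$, so that $D\ge16$ for small $\varepsilon$. An encoding with $B$ bits provides at most $2^B$ policies. By Lemma C.2, covering every audience requires $2^B\cdot2e^{-c_2Q}\ge1$. Since $Q=nD/(4K)$, we obtain

$$B\ge c\min\{n,\ n/(K\sigma^2)\}.\qquad\square$$
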